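# Graph-Uniform Concentration in Least-Squares Federated Learning Holds Exactly for Positive-Real Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

With a graph-Laplacian penalty and $n$ samples per node, the solution of least-squares federated learning concentrates at rate $n^{-1/2}$ on every network, even one with exponentially many nodes (Schnoor, Tiomoko and Jung, 2026). We determine how far this guarantee extends to the spectral penalties $g(\mathbf L)$ of multi-task learning. For ratios of finite sums of powers, it extends if and only if $g$ is positive real. Under prescribed covariance bounds, the transition is governed by the circle criterion of feedback theory. For every superlinear penalty, including $\mathbf L^s$ with any $s>1$, and every $\theta<1/2$, we construct unweighted bounded-degree networks with $N$ nodes on which a linear function of one local model fluctuates at scale $N^\theta/\sqrt n$. No positive-semidefinite coupling can exceed the exponent $1/2$. The network size that guarantees concentration thus drops from exponential to essentially linear in $n$.

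## 1 Introduction

Federated learning over a network fits one model per node and uses the edges to share statistical strength. Sharing also transmits sampling noise. It is therefore important to know whether a local model remains stable as the network grows.

Generalized Total Variation Minimization (GTVMin) couples the models through the graph Laplacian $\mathbf L$. For least squares on Gaussian mixtures, Schnoor et al. (2026, Theorem 1) prove a concentration inequality whose constants do not depend on the graph, its size or the collaboration strength. Their fixed-point analysis allows any positive-semidefinite coupling, but their concentration proof uses a maximum principle specific to Laplacians. Other couplings are common: smoothness is often promoted by $\mathbf L^s$ or by a polynomial in $\mathbf L$ (Nassif et al., 2020). We show that the maximum principle can be dispensed with, that these common choices nevertheless fail, and where the boundary lies.

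- We prove that graph-uniform concentration holds for a penalty $g(\mathbf L)$ exactly when $g$ is positive real (Section 3.1).
- We locate the transition under prescribed covariance bounds. It is sharp in the limit of small aspect ratio and small means (Section 3.3).
- We show that every superlinear penalty loses a factor $N^\theta$ for each $\theta<1/2$, and that the exponent $1/2$ is optimal (Section 3.4).

The lower bounds are non-asymptotic and include the proportional regime.

**Related work.** Spectral penalties on graphs go back to Smola and Kondor (2003). Powers of the Laplacian are studied on geometric graphs by Zhou and Belkin (2011) and García Trillos et al. (2022). Nassif et al. (2020) survey their use in multi-task learning and describe the network-averaged error on a fixed graph. Tiomoko et al. (2020) analyze a fixed number of tasks in large dimension. To our knowledge, the only earlier graph-uniform concentration theorem in this model is that of Schnoor et al. (2026), and we reuse their Lipschitz argument.

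The circle criterion is due to Sandberg (1964) and Zames (1966). Converse results for enlarged classes of feedback gains are discussed by Jayawardhana et al. (2011) and Guiver and Logemann (2022). These results concern systems evolving in time. Our positive result carries the classical exponential-weighting method over to arbitrary graphs. It takes a supremum over localized weights, in the spirit of Sjöstrand (1995).

Exponential volume growth is known to force holomorphy of bounded spectral multipliers (Clerc and Stein, 1974). Carbonaro and Dragičević (2017) give the optimal multiplier theorem for symmetric contraction semigroups on $L^q$, $1<q<\infty$. Our problem lies at $q=\infty$ and involves node-dependent Hessians that do not commute with $\mathbf L$. A continuum relative of our examples is the failure of $L^\infty$ bounds for higher-order elliptic operators with rough coefficients (Davies, 1997).

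## 2 Setup and Assumptions

Section 2.1 defines the estimator, Section 2.2 the data model, and Section 2.3 the two behaviors that we separate.

### 2.1 Spectral Penalties

Let $\mathbf L$ be the Laplacian of an undirected graph on $N$ nodes with weights $A_{ij}\ge0$. Write $\mathbb C_+=\{z:\operatorname{Re}z>0\}$. Let $\mathcal R$ be the field of ratios of finite sums $\sum_l c_lz^{\sigma_l}$, with $c_l\in\mathbb C$, $\sigma_l\in\mathbb R$ and principal branches.

A *penalty* is a function $g\in\mathcal R$ that is finite and nonnegative on $(0,\infty)$ and satisfies $g(0):=g(0+)=0$. This covers the powers $z^s$, $s>0$, and all polynomial and rational choices with these properties. The coupling matrix is

$$\mathbf M=g(2\alpha\mathbf L)\succeq0,\qquad \alpha\ge0 .$$

An $N\times N$ matrix acts on $(\mathbb R^p)^N$ through its Kronecker product with $\mathbf I_p$, which we suppress.

Node $i$ holds $n_i$ labeled samples $(\mathbf x,y)\in\mathbb R^p\times\{\pm1\}$. The signed observations $\mathbf z=y\mathbf x$ form the columns of $\mathbf Z_i\in\mathbb R^{p\times n_i}$. The estimator minimizes

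$$\sum_{i=1}^N\frac1{2n_i}\|\mathbf Z_i^\top\mathbf w_i-\mathbf 1\|_2^2+\frac12\mathbf w^\top\mathbf M\mathbf w .$$

With $\mathbf B_i=\mathbf Z_i\mathbf Z_i^\top/n_i$, $\mathbf B=\operatorname{blockdiag}(\mathbf B_i)$ and $\mathbf b_i=\mathbf Z_i\mathbf 1/n_i$, the minimizer is

$$\widehat{\mathbf w}=\mathbf H^{-1}\mathbf b,\qquad \mathbf H=\mathbf B+\mathbf M. \tag{1}$$

The choice $g(z)=z$ gives the estimator of Schnoor et al. (2026).

### 2.2 Data Model and Assumptions

We keep the model of their concentration theorem. Its *parameters* are $K_\mu>0$, $0<s_1\le s_2$ and $\bar c\in(0,1)$.

**Assumption 1 (Gaussian mixtures).** The signed observations are independent, with law $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$ at node $i$. For all $i$,

$$\|\boldsymbol\mu_i\|_2\le K_\mu,\qquad s_1\mathbf I\preceq\boldsymbol\Sigma_i\preceq s_2\mathbf I,\qquad p/n_i\le\bar c .$$

Fix any constants

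$$0<h<s_1(1-\sqrt{\bar c})^2,\qquad K>\sqrt{s_2}\,(1+\sqrt{\bar c})+K_\mu. \tag{2}$$

Let $\mathcal A$ be the event that $\mathbf B_i-\mathbf b_i\mathbf b_i^\top\succeq h\mathbf I$ and $\|\mathbf Z_i\|_{2\to2}\le K\sqrt{n_i}$ for all $i$. The usual Gaussian singular-value bounds give $\mathbb P(\mathcal A^\complement)\le CNe^{-cn_{\min}}$, where $n_{\min}=\min_in_i$. On $\mathcal A$ we have $h\mathbf I\preceq\mathbf B_i\preceq K^2\mathbf I$ and $\|\mathbf b_i\|_2\le K$.

### 2.3 The Uniform and Non-Uniform Regimes

**Uniform concentration.** For given parameters, $g$ *concentrates uniformly* if there are $C,c>0$ such that

$$\mathbb P\Big(\big|f(\widehat{\mathbf w})-\mathbb E[f(\widehat{\mathbf w})\mid\mathcal A]\big|>t\ \Big|\ \mathcal A\Big)\le C\exp(-c\,n_{\min}t^2),\qquad t>0. \tag{3}$$

This must hold for every graph, every $\alpha\ge0$, every $1$-Lipschitz $f:\mathbb R^{Np}\to\mathbb R$, and all data satisfying Assumption 1 with $\mathbb P(\mathcal A)\ge1/2$.

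**Polynomial loss.** For given parameters and $\theta>0$, $g$ *loses $N^\theta$* if there are $\alpha,\Delta,N_0,c_0>0$ with the following property. Whenever

$$N\ge N_0,\qquad n\ge N^{2\theta},\qquad 2\le p\le\bar cn,$$

there are an unweighted graph with $N$ nodes and degrees at most $\Delta$, data satisfying Assumption 1 with all $n_i=n$, a node $i$ and a unit vector $\mathbf x$ such that

$$\operatorname{Var}\big(\mathbf x^\top\widehat{\mathbf w}_i\mid\mathcal A\big)\ge c_0\frac{N^{2\theta}}n. \tag{4}$$

The two regimes exclude each other, since (3) bounds this variance by $O(1/n)$. At $N=\lfloor n^{1/(2\theta)}\rfloor$, the variance in (4) does not even tend to zero, although $\mathbb P(\mathcal A)\to1$.

## 3 Theoretical Main Results

Section 3.1 states the characterization, and Section 3.2 reduces it to a deterministic quantity. Sections 3.3 and 3.4 give the threshold and the size of the loss. The proofs are in the appendices.

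### 3.1 Characterization of Uniform Concentration

A penalty is *positive real* if $\operatorname{Re}g(z)\ge0$ at every $z\in\mathbb C_+$ where $g$ is finite.

**Theorem 1 (Characterization).** *Let $g$ be a penalty.*

*(a) If $g$ is positive real, it concentrates uniformly for all parameters.*

*(b) Otherwise, for every $\bar c$ and $K_\mu$, there are $s_1,s_2$ and $\theta>0$ for which $g$ loses $N^\theta$.*

The estimator depends only on the values of $g$ on the real axis, yet its stability over all graphs is decided in the complex plane. The reason is that, away from its root and leaves, a large tree supports approximate eigenvectors with non-real eigenvalues.

### 3.2 Preparations

Put $\|\mathbf u\|_\infty=\max_i\|\mathbf u_i\|_2$. For $0<a_1\le a_2$, define the *peak gain*

$$\Lambda_p(\mathbf M;a_1,a_2)=\max_{\mathbf V}\big\|(\mathbf V+\mathbf M)^{-1}\big\|_{\infty\to\infty}. \tag{5}$$

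The maximum is over block-diagonal $\mathbf V$ whose symmetric $p\times p$ blocks satisfy $a_1\mathbf I\preceq\mathbf V_i\preceq a_2\mathbf I$. Padding the blocks shows that $\Lambda_p$ is nondecreasing in $p$. Comparison with the Euclidean norm gives

$$\Lambda_p(\mathbf M;a_1,a_2)\le\sqrt N/a_1. \tag{6}$$

**Proposition 2 (Peak gain and fluctuations).** *Let $\mathbf M\in\mathbb R^{N\times N}$ be any deterministic positive-semidefinite matrix.*

*(a) Put $\Lambda=\Lambda_p(\mathbf M;h,K^2)$. Then (3) holds with right-hand side $C\exp(-c\,n_{\min}t^2/(1+\Lambda)^2)$, where $C,c$ depend only on $h,K,s_2$.*

*(b) Fix $s_1<a_1\le a_2\le(1-\bar c)s_2$ and $D,q>0$. There are $n_0,c_0>0$ with the following property. Suppose that $n\ge n_0$, $2\le p\le\bar cn$, $N\le n^q$, $\max_iM_{ii}\le D$, and $\Lambda:=\Lambda_p(\mathbf M;a_1,a_2)\ge1$. Then some data satisfying Assumption 1 with all $n_i=n$ give*

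$$\max_{i,\ \|\mathbf x\|_2=1}\operatorname{Var}(\mathbf x^\top\widehat{\mathbf w}_i\mid\mathcal A)\ge c_0\min\Big\{\frac{\Lambda^2}n,1\Big\},\qquad \max_i\mathbb E\|\widehat{\mathbf w}_i\|_2^2\ge c_0\min\{\Lambda^2,n\}.$$

Part (b) needs care when $p$ is proportional to $n$, because $\mathbf B_i$ is then far from its expectation. Its effect on the mean of $\widehat{\mathbf w}$ is rescaled by a factor that depends on the whole graph. We cancel all these factors at once by a fixed-point choice of the distributions.

The squared test loss at node $i$ is at least $s_1\|\widehat{\mathbf w}_i\|_2^2$. Hence, in each example below that loses $N^\theta$, some node also has expected squared test loss at least $cN^{2\theta}$.

### 3.3 Fluctuations: Prescribed Covariance Bounds

Let $\mathbb D[a_1,a_2]\subset\mathbb C$ be the closed disc that has the segment $[a_1,a_2]$ as a diameter. Write $g(\mathbb C_+)$ for the set of finite values of $g$ on $\mathbb C_+$.

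**Theorem 3 (Circle criterion).** *Let $g$ be a penalty.*

*(a) If $-g(\mathbb C_+)$ has positive distance from $\mathbb D[h,K^2]$, then $g$ concentrates uniformly.*

*(b) If $-g(\mathbb C_+)$ meets $\mathbb D[a_1,a_2]$ for some $s_1<a_1\le a_2\le(1-\bar c)s_2$, then $g$ loses $N^\theta$ for some $\theta>0$. The graphs are complete binary trees, padded with isolated nodes.*

As $\bar c$ and $K_\mu$ tend to zero, both discs can be taken to converge to $\mathbb D[s_1,s_2]$. In this limit only the tangent case is undecided. We do not determine the exact threshold at a fixed positive $\bar c$; Theorem 1 does not require it.

### 3.4 Fluctuations: Superlinear Penalties

The exponent obtained from binary trees can be small. A second construction approaches the largest possible exponent.

**Theorem 4 (Maximal loss).**

*(a) Suppose that $g(y)/y\to\infty$ as $y\to+\infty$. For every $\theta\in(0,1/2)$, $\bar c$ and $K_\mu$, there are $s_1,s_2$ for which $g$ loses $N^\theta$. The strength $\alpha>0$ may be prescribed in advance.*

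*(b) For every positive-semidefinite $\mathbf M$, inequality (3) holds with right-hand side $C\exp(-c\,n_{\min}t^2/N)$.*

For a superlinear penalty, all Lipschitz observables therefore concentrate when $N=o(n)$. For each $\eta>0$, and covariance bounds depending on $\eta$, this fails with $N=\lfloor n^{1+\eta}\rfloor$ nodes. Positive-real penalties tolerate $N=e^{cn}$.

These lower bounds concern observables of the coefficients and the squared loss. We make no claim about the $0/1$ error, which is unchanged when a local model is rescaled.

## 4 Examples

**Powers.** The penalty $z^s$ is positive real exactly when $s\le1$. By Theorems 1 and 4, the supremum of its loss exponents jumps from $0$ to $1/2$ as $s$ crosses $1$. The ordinary Laplacian is thus the highest power for which the theorem of Schnoor et al. (2026) holds.

For $1<s\le2$, the set $-g(\mathbb C_+)$ is the sector $|\arg\zeta|>\pi-s\pi/2$. The disc $\mathbb D[a_1,a_2]$ subtends the half-angle $\arcsin\frac{a_2-a_1}{a_2+a_1}$ at the origin. The critical condition number is therefore

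$$\kappa_s=\cot^2\frac{(s-1)\pi}4 .$$

Concentration is uniform if $K^2/h<\kappa_s$, and a power of $N$ is lost if $(1-\bar c)s_2/s_1>\kappa_s$. For instance, $\kappa_{3/2}=3+2\sqrt2$ and $\kappa_2=1$.

**A small second-order term.** Let $g(z)=z+\eta z^2$ with $\eta>0$. Theorem 4 applies however small $\eta$ is. For a disc $\mathbb D[a_1,a_2]$ with center $m$ and radius $d$,

$$|m+g(\mathrm iy)|^2-d^2=(a_1-\eta y^2)(a_2-\eta y^2)+y^2 .$$

Since $m+g$ has no zero with $\operatorname{Re}z\ge0$, its modulus is smallest on the imaginary axis. The transition in Theorem 3 is therefore at $\sqrt{a_2}-\sqrt{a_1}=\eta^{-1/2}$.

**Beyond the maximum principle.** For Bernstein functions, such as $z^s$ with $s\le1$, the matrix $g(\mathbf L)$ is again a Laplacian by Bochner subordination. The earlier theorem already covers these penalties.

Theorem 1 covers more. The increasing penalty $g(z)=z+z/(1+z^2)$ is positive real, because $z+1/z$ maps $\mathbb C_+$ into itself. On a path with four nodes, the $(1,4)$ entry of $g(\tau\mathbf L)$ is $\tau^3+O(\tau^5)$. It is positive for small $\tau$, so this coupling is not a Laplacian.

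## Appendix A: Functions of the Laplacian

Both the upper and the lower bounds rest on the following representation.

**Lemma 5 (Heat-kernel representation).** *If $F\in\mathcal R$ is bounded on $\mathbb C_+$, then it has finite limits at $0$ and $\infty$, and there is $\phi\in L^1(0,\infty)$ with*

$$F(z)=F(\infty)+\int_0^\infty e^{-tz}\phi(t)\,dt,\qquad\operatorname{Re}z\ge0. \tag{7}$$

*In particular, $\|F(\mathbf L)\|_{\infty\to\infty}\le|F(\infty)|+\|\phi\|_{L^1}$ for every graph.*

*Proof.* Factor the dominant power out of the numerator and denominator of $F\ne0$. This gives $F(z)=cz^\sigma(1+O(|z|^\gamma))$ near $0$ for some $\gamma>0$, uniformly in $|\arg z|<\pi$. There is a similar expansion at infinity. Boundedness forces finite limits, approached at a power rate.

The poles of $F$ lie in a compact annulus, so only finitely many have $|\arg z|\le3\pi/4$. None has $|\arg z|\le\pi/2$. Hence there is $\vartheta\in(\pi/2,\pi)$ such that

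$$F_1(z)=F(z)-F(\infty)-\frac{F(0)-F(\infty)}{1+z}$$

is holomorphic for $|\arg z|\le\vartheta$. After decreasing $\gamma$, it satisfies $|F_1(z)|\le C\min(|z|^\gamma,|z|^{-\gamma})$ there.

Apply Cauchy's formula on the rays $\arg\zeta=\pm\vartheta$, and substitute $(z-\zeta)^{-1}=\int_0^\infty e^{-tz}e^{t\zeta}dt$. Fubini's theorem applies and yields an integrable kernel, because

$$\int|F_1(\zeta)|\int_0^\infty|e^{t\zeta}|\,dt\,|d\zeta|=\int\frac{|F_1(\zeta)|}{|\zeta||\cos\vartheta|}\,|d\zeta|<\infty.$$

The term $1/(1+z)$ has kernel $e^{-t}$. This proves (7), with $z=0$ following by continuity. The last claim holds because $e^{-t\mathbf L}$ is a stochastic matrix. ∎

## Appendix B: Peak Gain and Fluctuations

### B.1 Upper bound

*Proof of Proposition 2(a) and Theorem 4(b).* We follow Schnoor et al. (2026, Appendix D), with the peak gain in place of their maximum principle.

On $\mathcal A$, equation (1) gives $\|\widehat{\mathbf w}\|_\infty\le K\Lambda$. For two datasets in $\mathcal A$,

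$$\mathbf H(\widehat{\mathbf w}-\widehat{\mathbf w}')=\mathbf b-\mathbf b'-(\mathbf B-\mathbf B')\widehat{\mathbf w}'.$$

Block $i$ of the right-hand side has norm at most $(1+2K^2\Lambda)\|\mathbf Z_i-\mathbf Z_i'\|_F/\sqrt{n_i}$. Thus $f(\widehat{\mathbf w})$ is Lipschitz on $\mathcal A$ for the Frobenius norm of the full dataset, with constant

$$\ell=\frac{1+2K^2\Lambda}{h\sqrt{n_{\min}}}.$$

Extend it to all datasets with the same constant. Gaussian concentration bounds the tails of the extension by $2\exp(-t^2/(2s_2\ell^2))$. Conditioning on $\mathcal A$ at most doubles these tails and moves the mean by $O(\ell)$, which only changes the constants. This proves Proposition 2(a). Theorem 4(b) follows from (6). ∎

### B.2 Lower bound

*Proof of Proposition 2(b).* Constants depend only on the parameters and on $h,K,a_1,a_2,D,q$. We take $n$ large. Unmarked norms are Euclidean or spectral.

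**Step 1: A family of distributions.** Choose $\mathbf V$ as in (5) and $\mathbf y$ with

$$\|\mathbf y\|_\infty=1,\qquad\|(\mathbf V+\mathbf M)^{-1}\mathbf y\|_\infty=\Lambda.$$

Put $\beta=(1-\bar c)\min\{K_\mu,\sqrt{a_1-s_1}\}$. For $\mathbf t\in[1,(1-\bar c)^{-1}]^N$, set

$$\boldsymbol\mu_i=\beta t_i\mathbf y_i,\qquad\mathbf C_i=t_i\mathbf V_i,\qquad\boldsymbol\Sigma_i=\mathbf C_i-\boldsymbol\mu_i\boldsymbol\mu_i^\top .$$

Then $\|\boldsymbol\mu_i\|\le K_\mu$ and $s_1\mathbf I\preceq\boldsymbol\Sigma_i\preceq\mathbf C_i\preceq s_2\mathbf I$, so Assumption 1 holds. Define the unconditional quantities

$$\bar{\mathbf w}=\mathbb E\widehat{\mathbf w},\qquad W^2=\max_i\mathbb E\|\widehat{\mathbf w}_i\|^2,\qquad\sigma^2=\max_{i,\|\mathbf x\|=1}\operatorname{Var}(\mathbf x^\top\widehat{\mathbf w}_i),\qquad\epsilon=\frac{1+W}{\sqrt n}.$$

They are finite by Step 2. Since $p\le n$,

$$W\le\|\bar{\mathbf w}\|_\infty+\sigma\sqrt n. \tag{8}$$

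**Step 2: Leaving one sample out.** Fix a node $i$ and let $\mathbf z$ be its first sample. Delete the contribution of $\mathbf z$ from $\mathbf H$ and $\mathbf b$, keeping the normalization $1/n$, to obtain $\mathbf H_-$ and $\mathbf b_-$. Put

$$\mathbf G=(\mathbf H_-^{-1})_{ii},\qquad\mathbf v=(\mathbf H_-^{-1}\mathbf b_-)_i,\qquad\delta=\mathbf z^\top\mathbf G\mathbf z/n.$$

The pair $(\mathbf G,\mathbf v)$ is independent of $\mathbf z$. Subtracting the normal equations gives

$$\widehat{\mathbf w}_i=\mathbf v-\frac rn\mathbf G\mathbf z,\qquad r:=\mathbf z^\top\widehat{\mathbf w}_i-1=\frac{\mathbf z^\top\mathbf v-1}{1+\delta}. \tag{9}$$

At every node $j$, the retained Gram matrix dominates the centered scatter matrix of samples $2,\dots,n$. The latter has the law of $\boldsymbol\Sigma_j^{1/2}\boldsymbol\Gamma\boldsymbol\Gamma^\top\boldsymbol\Sigma_j^{1/2}/n$, with $\boldsymbol\Gamma$ a standard Gaussian $p\times(n-2)$ matrix. By Halko et al. (2011, Proposition A.3),

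$$\mathbb P\big(s_{\min}(\boldsymbol\Gamma)\le u\sqrt n\big)\le\Big(\frac{e\,u\,n}{n-p-1}\Big)^{n-p-1},\qquad u>0.$$

Take a union bound over the $N\le n^q$ nodes. It shows that every fixed moment of $\|\mathbf H_-^{-1}\|$ is bounded, and that $\|\mathbf H_-^{-1}\|\le C$ outside an event of probability $e^{-cn}$. The same two statements hold for $\max_j\|\mathbf Z_j\|/\sqrt n$.

It follows that all fixed moments of $\|\widehat{\mathbf w}\|$ and $\|\mathbf v\|$ are polynomial in $n$. In the expectations below, we may therefore bound $\|\mathbf G\|$ by a constant, at an exponentially small additive cost.

Conditioning on $\mathbf v$ in (9) gives $\|\widehat{\mathbf w}_i-\mathbf v\|_{L^2}\le C(1+\|\mathbf v\|_{L^2})/\sqrt n$. Consequently

$$\|\mathbf v\|_{L^2}\le1+2W,\qquad\|\widehat{\mathbf w}_i-\mathbf v\|_{L^2}\le C\epsilon. \tag{10}$$

We also need

$$\operatorname{Var}\frac1{1+\delta}\le\operatorname{Var}\delta\le\frac Cn. \tag{11}$$

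The first inequality holds because $1/(1+\delta)$ is $1$-Lipschitz in $\delta\ge0$. Given $\mathbf G$, the variance of $\delta$ is at most $Cp\|\mathbf G\|^2/n^2$, and its mean is $\operatorname{tr}(\mathbf C_i\mathbf G)/n$. It remains to bound the variance of this mean.

Let $\mathbf P$ have $\mathbf C_i$ in diagonal block $i$ and zeros elsewhere, and let $\mathbf Y=\mathbf H_-^{-1}\mathbf P\mathbf H_-^{-1}$. The gradient of the conditional mean with respect to the retained data $\mathbf Z_j^-$ at node $j$ is $-2\mathbf Y_{jj}\mathbf Z_j^-/n^2$. The squared norm of the full gradient is thus at most

$$4n^{-4}\max_j\|\mathbf Z_j\|^2\,\|\mathbf Y\|_F^2\le Cpn^{-4}\max_j\|\mathbf Z_j\|^2\,\|\mathbf H_-^{-1}\|^4 .$$

Its expectation is $O(n^{-2})$, with no factor of $N$. Apply the Gaussian Poincaré inequality with $\mathbf H_-+\lambda\mathbf I$ in place of $\mathbf H_-$, and let $\lambda\downarrow0$. This proves (11).

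**Step 3: Choosing $\mathbf t$.** Let $e_i(\mathbf t)=\mathbb E(1+\delta)^{-1}$. The Sherman–Morrison formula, exchangeability and $\mathbf H\succeq\mathbf B$ give

$$1-e_i=\frac1n\mathbb E\,\mathbf z^\top(\mathbf H^{-1})_{ii}\mathbf z=\frac1n\mathbb E\operatorname{tr}\big(\mathbf B_i(\mathbf H^{-1})_{ii}\big)\in[0,\bar c].$$

Realize all samples as affine images of fixed standard Gaussian vectors. Bounded convergence then shows that $e_i$ is continuous in $\mathbf t$. Hence $\mathbf t\mapsto(1/e_i(\mathbf t))_i$ maps the cube $[1,(1-\bar c)^{-1}]^N$ continuously into itself. By Brouwer's theorem, we can fix $\mathbf t$ with $t_ie_i=1$ for all $i$.

**Step 4: Some local model is large.** The expectation of the $i$th normal equation is $\mathbb E[r\mathbf z]+(\mathbf M\bar{\mathbf w})_i=\mathbf 0$.

Replace $(1+\delta)^{-1}$ by $e_i$ in (9). To bound the resulting error, test against a unit vector and use Cauchy–Schwarz with (10) and (11). We obtain

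$$\mathbb E[r\mathbf z]=e_i(\mathbf C_i\mathbb E\mathbf v-\boldsymbol\mu_i)+O(\epsilon)=\mathbf V_i\bar{\mathbf w}_i-\beta\mathbf y_i+O(\epsilon)$$

in Euclidean norm, uniformly in $i$. Thus $\|(\mathbf V+\mathbf M)\bar{\mathbf w}-\beta\mathbf y\|_\infty\le C_1\epsilon$, and

$$W\ge\|\bar{\mathbf w}\|_\infty\ge\Lambda(\beta-C_1\epsilon).$$

If $C_1\epsilon\le\beta/2$, then $W\ge\beta\Lambda/2$. Otherwise $1+W\ge\beta\sqrt n/(2C_1)$. In both cases,

$$W\ge c\min\{\Lambda,\sqrt n\}. \tag{12}$$

**Step 5: A large model fluctuates.** Choose a node $i$ and a unit vector $\mathbf x$ with $\mathbf x^\top\bar{\mathbf w}_i=\|\bar{\mathbf w}\|_\infty$. Let $X=\mathbf x^\top\widehat{\mathbf w}_i$ and

$$\chi(\mathbf z)=\big(\mathbf x^\top\boldsymbol\Sigma_i^{-1}(\mathbf z-\boldsymbol\mu_i)\big)^2-\mathbf x^\top\boldsymbol\Sigma_i^{-1}\mathbf x .$$

Gaussian moment formulas give

$$\mathbb E\chi=0,\qquad\mathbb E[\mathbf z\chi]=\mathbf 0,\qquad\mathbb E[\mathbf z\mathbf z^\top\chi]=2\mathbf x\mathbf x^\top,\qquad\mathbb E\chi^2\le2/s_1^2 .$$

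Apply Cauchy–Schwarz to the covariance of $X$ with the sum of $\chi$ over the $n$ samples at node $i$. By exchangeability, this gives $n|\mathbb E[X\chi(\mathbf z)]|\le C\sigma\sqrt n$.

On the other hand, $\mathbb E[(\mathbf x^\top\mathbf v)\chi]=0$ by independence. Equations (9)–(11) therefore give

$$\begin{aligned}-n\,\mathbb E[X\chi]&=e_i\,\mathbb E\big[(\mathbf x^\top\mathbf G\mathbf z)(\mathbf z^\top\mathbf v-1)\chi\big]+O(\epsilon)\\&=2e_i\,\mathbb E\big[(\mathbf x^\top\mathbf G\mathbf x)(\mathbf x^\top\mathbf v)\big]+O(\epsilon)\\&=2e_i\|\bar{\mathbf w}\|_\infty\,\mathbb E[\mathbf x^\top\mathbf G\mathbf x]+O(\sigma+\epsilon).\end{aligned}$$

We have $\mathbf x^\top\mathbf G\mathbf x\ge1/(\mathbf x^\top(\mathbf H_-)_{ii}\mathbf x)$, so Jensen's inequality gives $\mathbb E[\mathbf x^\top\mathbf G\mathbf x]\ge1/(s_2+D)$. Since $e_i\ge1-\bar c$, we conclude that $\|\bar{\mathbf w}\|_\infty\le C(\sigma\sqrt n+\epsilon)$.

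Insert this into (8) and absorb the term $CW/\sqrt n$ on the left:

$$W\le C\big(\sigma\sqrt n+n^{-1/2}\big).$$

Together with (12) and $\Lambda\ge1$, this proves $\sigma\ge c\min\{\Lambda/\sqrt n,1\}$.

Finally, $\mathbb P(\mathcal A^\complement)$ is exponentially small and $\mathbb E\|\widehat{\mathbf w}\|^4$ is polynomial in $n$. Conditioning on $\mathcal A$ therefore changes each variance by an exponentially small amount. ∎

## Appendix C: The Circle Criterion

We use the half-plane form of von Neumann's (1951) inequality. If an operator $\mathbf T$ on a finite-dimensional complex Hilbert space satisfies $\operatorname{Re}\langle\mathbf Tf,f\rangle>0$ for all $f\ne0$, then $\|F(\mathbf T)\|\le\sup_{\mathbb C_+}|F|$ for every bounded holomorphic $F$ on $\mathbb C_+$.

*Proof of Theorem 3(a).* By Proposition 2(a), it suffices to bound $\Lambda_p(g(\mathbf L);h,K^2)$ independently of $p$ and of the graph. We have absorbed $2\alpha$ into the weights, and we may assume that the graph is connected.

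Let $m$ and $d$ be the center and radius of $\mathbb D[h,K^2]$. By hypothesis, $F=1/(m+g)$ satisfies

$$\gamma:=\sup_{\mathbb C_+}|F|<1/d.$$

Let $\phi$ be its kernel from Lemma 5. Suppose that $(\mathbf V+g(\mathbf L))\mathbf u=\mathbf y$ with $\|\mathbf y\|_\infty\le1$. Then

$$\mathbf u=F(\mathbf L)\mathbf v,\qquad\mathbf v_i=\mathbf y_i+(m\mathbf I-\mathbf V_i)\mathbf u_i,\qquad\|\mathbf v_i\|_2\le1+d\|\mathbf u_i\|_2. \tag{13}$$

**Step 1: Local averages.** For $\varepsilon>0$, consider the commuting stochastic matrices

$$\mathbf P_t=e^{-t\mathbf L},\qquad\mathbf R=\varepsilon(\varepsilon\mathbf I+\mathbf L)^{-1}=\int_0^\infty\varepsilon e^{-\varepsilon t}\mathbf P_t\,dt.$$

All entries of $\mathbf R$ are positive. Each node $o$ therefore defines a Hilbert norm, and we take the largest of them:

$$\|\mathbf u\|_{(o)}^2=\sum_jR_{oj}\|\mathbf u_j\|_2^2,\qquad\|\mathbf u\|_*=\max_o\|\mathbf u\|_{(o)}.$$

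For $f\in\mathbb C^N$,

$$2\operatorname{Re}\big(\bar f_j(\mathbf Lf)_j\big)=(\mathbf L|f|^2)_j+\sum_lA_{jl}|f_j-f_l|^2 .$$

Multiply by $R_{oj}$, sum over $j$, and use $\mathbf R\mathbf L=\varepsilon(\mathbf I-\mathbf R)$. This gives $2\operatorname{Re}\langle\mathbf Lf,f\rangle_{(o)}\ge-\varepsilon\|f\|_{(o)}^2$. Von Neumann's inequality thus applies to $\mathbf L+\varepsilon\mathbf I$ in each of these norms. Applying it to each of the $p$ coordinates gives

$$\|F(\mathbf L+\varepsilon\mathbf I)\mathbf v\|_*\le\gamma\|\mathbf v\|_* .$$

We next remove the shift by $\varepsilon$. Let $|\mathbf v|\in\mathbb R^N$ be the vector of block norms. By Jensen's inequality,

$$\|\mathbf P_t\mathbf v\|_{(o)}^2\le(\mathbf R\mathbf P_t|\mathbf v|^2)_o=(\mathbf P_t\mathbf R|\mathbf v|^2)_o\le\|\mathbf v\|_*^2 .$$

Hence, by (7), the operator norm of $F(\mathbf L)-F(\mathbf L+\varepsilon\mathbf I)$ for $\|\cdot\|_*$ is at most

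$$\omega(\varepsilon)=\int_0^\infty(1-e^{-\varepsilon t})|\phi(t)|\,dt .$$

This tends to zero with $\varepsilon$ and does not involve the graph. Fix $\varepsilon$ with $d(\gamma+\omega(\varepsilon))<1$. Then (13) gives $\|\mathbf v\|_*\le1+d(\gamma+\omega(\varepsilon))\|\mathbf v\|_*$. So $\|\mathbf v\|_*\le C_2$, with $C_2$ depending only on $g,h,K$.

**Step 2: Individual nodes.** By dominated convergence, we can fix $T$ so large that

$$\eta:=\int_0^\infty\big(|\phi(t)|-T\varepsilon e^{-\varepsilon t}\big)_+dt$$

satisfies $d(\gamma+\eta)<1$. Since $|F(\infty)|\le\gamma$, equations (7) and (13) give, at every node $o$,

$$\|\mathbf u_o\|_2\le(\gamma+\eta)\|\mathbf v\|_\infty+T(\mathbf R|\mathbf v|)_o\le(\gamma+\eta)(1+d\|\mathbf u\|_\infty)+TC_2.$$

Maximizing over $o$ and rearranging bounds $\|\mathbf u\|_\infty$ in terms of $g,h,K$ alone. ∎

## Appendix D: Networks with Large Peak Gain

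Both constructions use a vector that decays away from a root while its Euclidean mass per level grows. We first show that such a vector forces a large gain, even when $g(\mathbf L)$ is not a local operator. Throughout, we identify $\mathbb C$ with $\mathbb R^2$.

### D.1 Decaying modes

Consider graphs indexed by a depth $R$, with Laplacians $\mathbf L_R$ and uniformly bounded weighted degrees. Fix $\rho\in(0,1)$. Call a sequence of vectors *negligible* if it can be written as $\mathbf e+\mathbf f$ with

$$\|\mathbf e\|_2=O(1),\qquad\|\mathbf f\|_\infty=O(\rho^R).$$

**Lemma 6 (Decaying modes).** *Fix finitely many points $\nu_l\in\mathbb C_+$ that are not poles of $g$. For each $R$, let $\boldsymbol\psi=\sum_l\boldsymbol\psi_l$ be a complex vector on the nodes. Suppose that:*

1. *each $(\mathbf L_R-\nu_l\mathbf I)\boldsymbol\psi_l$ is negligible;*
2. *$\sum_lg(\nu_l)\boldsymbol\psi_l=-\mathbf V\boldsymbol\psi$, where $\mathbf V$ is block diagonal with real symmetric $2\times2$ blocks whose spectra lie in $[a_1,a_2]$;*
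3. *for every $T$ there is $k_T$ such that, for all large $R$, some set $S$ of at most $k_T$ nodes has $\|\boldsymbol\psi|_S\|_2\ge T$.*

*Then $\Lambda_2(g(\mathbf L_R);a_1,a_2)\ge c\rho^{-R}$ for all large $R$.*

*Proof.* The function $g$ has finitely many poles with $\operatorname{Re}z\ge0$, and they come in conjugate pairs. Let $P$ be a real polynomial whose zeros are exactly these poles, with multiplicity. For $F\in\{P,Pg\}$, put

$$F_l(z)=\frac{F(z)-F(\nu_l)}{z-\nu_l}.$$

For a large integer $j$, the function $F_l(z)/(1+z)^j\in\mathcal R$ is bounded on $\mathbb C_+$. Lemma 5 and the degree bound show that $F_l(\mathbf L_R)$ is uniformly bounded for $\|\cdot\|_\infty$. It is also uniformly bounded for $\|\cdot\|_2$, by the spectral theorem. By condition 1,

$$F(\mathbf L_R)\boldsymbol\psi_l-F(\nu_l)\boldsymbol\psi_l=F_l(\mathbf L_R)(\mathbf L_R-\nu_l\mathbf I)\boldsymbol\psi_l$$

is therefore negligible.

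Set $\mathbf u=\sum_lP(\mathbf L_R)\boldsymbol\psi_l/P(\nu_l)$. The two choices of $F$, together with condition 2, show that $\mathbf u-\boldsymbol\psi$ and $g(\mathbf L_R)\mathbf u+\mathbf V\boldsymbol\psi$ are negligible. Hence so is $(\mathbf V+g(\mathbf L_R))\mathbf u$.

The inverse of $\mathbf V+g(\mathbf L_R)$ has Euclidean norm at most $1/a_1$. Its $\infty\to\infty$ norm is at most $\Lambda:=\Lambda_2(g(\mathbf L_R);a_1,a_2)$. Thus $\boldsymbol\psi=\mathbf e+\mathbf f$ with $\|\mathbf e\|_2\le C_3$ and $\|\mathbf f\|_\infty\le C_3(1+\Lambda)\rho^R$, where $C_3$ does not depend on $R$. Condition 3 with $T=2C_3$ gives

$$2C_3\le C_3+C_3\sqrt{k_T}\,(1+\Lambda)\rho^R,$$

which proves the claim. ∎

**Remark 7 (From gain to loss).** Suppose that $\mathbf L_R$ is $2\alpha$ times the Laplacian of an unweighted bounded-degree graph with $N_R\asymp\lambda^R$ nodes, and that $\rho=\lambda^{-\theta}$. For a given large $N$, take the largest $R$ with $N_R\le N$ and add isolated nodes. Lemma 6 gives $\Lambda_p\ge cN^\theta$ for all $p\ge2$, and the diagonal of $\mathbf M$ is bounded. If $s_1<a_1\le a_2\le(1-\bar c)s_2$, then Proposition 2(b) with $q=1/(2\theta)$ shows that $g$ loses $N^\theta$.

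### D.2 Binary trees

*Proof of Theorem 3(b).* Choose $\nu\in\mathbb C_+$ with $\zeta:=-g(\nu)\in\mathbb D[a_1,a_2]$. For large $\tau=2\alpha$, the equation

$$\tau\,(3-2\xi-\xi^{-1})=\nu$$

has a solution $\xi=1-\nu/\tau+O(\tau^{-2})$. Since $\operatorname{Re}\nu>0$, we can fix $\tau$ so that $\rho:=|\xi|\in(2^{-1/2},1)$.

Let $\mathbf L_R$ be $\tau$ times the Laplacian of the complete binary tree of depth $R$. Set $\psi_i=\xi^j$ for each node $i$ at depth $j$. Then $(\mathbf L_R-\nu\mathbf I)\boldsymbol\psi$ is $O(1)$ at the root, $O(\rho^R)$ at the leaves, and zero elsewhere. This is condition 1. The norm of $\boldsymbol\psi$ on level $j$ is $(\sqrt2\rho)^j$, which gives condition 3.

For condition 2, let $m=(a_1+a_2)/2$ and define the real-linear maps

$$\mathbf V_iu=mu+(\zeta-m)\frac{\psi_i}{\bar\psi_i}\,\bar u,\qquad u\in\mathbb C.$$

The second term is a reflection scaled by $|\zeta-m|$. So $\mathbf V_i$ is symmetric, with eigenvalues $m\pm|\zeta-m|\in[a_1,a_2]$. Moreover $\mathbf V_i\psi_i=\zeta\psi_i$, as required. Lemma 6 and Remark 7 finish the proof, with $\theta=-\log_2\rho$. ∎

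*Proof of Theorem 1.* If $g$ is positive real, then $-g(\mathbb C_+)$ has distance at least $h$ from $\mathbb D[h,K^2]$, and Theorem 3(a) applies.

Otherwise some $\zeta\in-g(\mathbb C_+)$ has positive real part. It lies in $\mathbb D[a_1,a_2]$ exactly when

$$|\zeta|^2-(a_1+a_2)\operatorname{Re}\zeta+a_1a_2\le0.$$

This holds for $a_1=\operatorname{Re}\zeta/2$ and large $a_2$. Apply Theorem 3(b) with $s_1=a_1/2$ and $s_2=a_2/(1-\bar c)$. ∎

### D.3 Networks with two degrees

*Proof of Theorem 4(a).* Put $\tau=2\alpha$ and $\xi=-4^{-\theta}\in(-1,-1/2)$. Let $k$ be a large integer, fixed below.

**The graph.** Level $j\in\{0,\dots,R\}$ contains $4^j$ *hubs*. Each hub is joined to its own group of $2k$ *relays*, which also belong to level $j$. For $j<R$, split each group into two halves of size $k$. Join every relay of a half to the same two hubs of level $j+1$, using each such hub for exactly one half.

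The graph is unweighted and has $(2k+1)(4^{R+1}-1)/3$ nodes. Apart from the root hub and the relays of level $R$, relays have degree $3$ and hubs have degree $3k$.

For $\mathbf c=(c_1,c_2)^\top$, let $\Psi(\mathbf c)$ equal $\xi^jc_1$ on the relays of level $j$ and $\xi^jc_2$ on its hubs. Away from the exceptional nodes, the Laplacian satisfies

$$\mathbf L\Psi(\mathbf c)=\Psi(\mathbf Q\mathbf c),\qquad\mathbf Q=\begin{pmatrix}3&-(1+2\xi)\\-k(2+\xi^{-1})&3k\end{pmatrix}. \tag{14}$$

The defect in (14) is $O(1)$ at the root and $O(|\xi|^R)$ on the last relays.

**A sign reversal.** Let $\omega=(1+2\xi)^2/|\xi|>0$. The off-diagonal entries of $\mathbf Q$ have product $-k\omega$, so its eigenvalues solve

$$(\lambda-3)(3k-\lambda)=k\omega .$$

For large $k$ they are real, positive and distinct. As $k\to\infty$, they satisfy $\lambda_1\to3+\omega/3$ and $\lambda_2\sim3k$. Interpolation at the two eigenvalues gives

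$$g(\tau\mathbf Q)=g(\tau\lambda_1)\mathbf I+D_k(\mathbf Q-\lambda_1\mathbf I),\qquad D_k=\frac{g(\tau\lambda_2)-g(\tau\lambda_1)}{\lambda_2-\lambda_1}.$$

Superlinearity implies $D_k\to\infty$. We can therefore fix $k$ such that both entries of the first column are negative:

$$g(\tau\mathbf Q)_{11}=g(\tau\lambda_1)-(\lambda_1-3)D_k<0,\qquad g(\tau\mathbf Q)_{21}=-k(2+\xi^{-1})D_k<0 .$$

Take $\mathbf c=(1,\eta)^\top$ with $\eta>0$ small. Both entries of $\mathbf c$ are positive, and both entries of $g(\tau\mathbf Q)\mathbf c$ are negative. Hence

$$g(\tau\mathbf Q)\mathbf c=-\operatorname{diag}(v_1,v_2)\,\mathbf c\qquad\text{for some }v_1,v_2>0. \tag{15}$$

None of these choices depends on $R$.

**Conclusion.** Decompose $\mathbf c=\mathbf c^{(1)}+\mathbf c^{(2)}$ along the eigenspaces of $\mathbf Q$. We apply Lemma 6 with

$$\mathbf L_R=\tau\mathbf L,\qquad\nu_l=\tau\lambda_l,\qquad\boldsymbol\psi_l=\Psi(\mathbf c^{(l)}),\qquad\rho=4^{-\theta}.$$

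Condition 1 follows from (14). Condition 2 follows from (15), with $\mathbf V_i=v_1\mathbf I$ at relays and $\mathbf V_i=v_2\mathbf I$ at hubs. The norm of $\boldsymbol\psi$ on the relays of level $j$ is $\sqrt{2k}\,(2\rho)^j$. It tends to infinity because $\theta<1/2$, which gives condition 3.

Put $a_1=\min(v_1,v_2)$, $a_2=\max(v_1,v_2)$, $s_1=a_1/2$ and $s_2=a_2/(1-\bar c)$. The number of nodes is of order $4^R$, so Remark 7 shows that $g$ loses $N^\theta$. ∎
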